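\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\mS}{\mathcal S}
\newcommand{\mA}{\mathcal A}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mQ}{\mathcal Q}
\newcommand{\mV}{\mathcal V}
\newcommand{\mH}{\mathcal H}
\newcommand{\Pol}{\mathfrak P}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\VV}{\mathbb V}
\newcommand{\Vo}{\overline V}
\newcommand{\Vu}{\underline V}
\newcommand{\Qo}{\overline Q}
\newcommand{\Qu}{\underline Q}
\newcommand{\wh}{\widehat w}
\newcommand{\Lt}{\widetilde\Lambda}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Gap}{Gap}

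\title{Learning Zero-Sum Linear Markov Games\\ with Square-Root Dependence on the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study self-play in two-player zero-sum Markov games with simultaneous moves, whose rewards and transitions are linear in $d$ known features. For $K$ episodes of horizon $H$, Xie, Chen, Wang and Yang bounded the total duality gap by $\Ot(\sqrt{d^3H^4K})$. The best leading term since then is $\Ot(d\sqrt{H^3K})$, and the lower bound that matches it uses exponentially many actions. We show that for an action set $\mA$, initial states fixed in advance and large $K$, the minimax rate is
\[
\widetilde\Theta\Big(\sqrt{d\,\min\{d,\log|\mA|\}\,H^3K}\Big).
\]
With polynomially many actions, this saves a factor of $\sqrt d$ over the best known bound. The algorithm attaining this rate is not computationally efficient. A polynomial-time version loses only a factor of $\Ot(\sqrt H)$. Another polynomial-time version finds an $\varepsilon$-approximate Nash equilibrium in $\Ot(d\min\{d,\log|\mA|\}H^3/\varepsilon^2)$ episodes for small $\varepsilon$. The algorithms collect data in levels, so that no regression influences its own design. The analysis uses a coarse correlated equilibrium, which is never played, to show that logarithmically many levels suffice.
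\end{abstract}

\section{Introduction}

Markov games \citep{shapley} are the standard model of reinforcement learning with competing agents. When the state space is large, a learner has to generalize across states, and the cost of learning should be governed by the number of features it uses. \citet{xie} established this for zero-sum games with a $d$-dimensional linear structure. In their \emph{offline} setting, also called self-play, the learner controls both players for $K$ episodes of $H$ steps. Their main theorem bounds the total duality gap by $\Ot(\sqrt{d^3H^4K})$. Recently, \citet{li} improved this to $\Ot(d\sqrt{H^3K}+d^6H^5)$, which matches the lower bound of \citet{zgs} for large $K$.

That lower bound, however, uses $2^{\Omega(d)}$ actions. The algorithms above solve a matrix game at each visited state, so their running time is polynomial in $d$ only if the number of actions is. In that regime the natural lower bound is the tabular one, $\Omega(\sqrt{dH^3K})$. Which is the right dependence on the dimension, $d$ or $\sqrt d$?

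We show that it is $\sqrt d$ when the initial states do not react to the play. Write $\ell=\min\{d,\log|\mA|\}$, where $\mA$ is each player's action set. The leading terms compare as follows, up to logarithms of $d$, $H$, $K$ and the failure probability.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Total duality gap & Polynomial time\\ \hline
\citet{xie} & $\sqrt{d^3H^4K}$ & yes\\
\citet{li} & $\sqrt{d^2H^3K}$ & yes\\
Theorem~\ref{thm:main}(a) & $\sqrt{d\ell H^3K}$ & no\\
Theorem~\ref{thm:main}(b) & $\sqrt{d\ell H^4K}$ & yes\\
Lower bound, Theorem~\ref{thm:lower} & $\sqrt{d\ell H^3K}$ & \\ \hline
\end{tabular}
\end{center}
For finding an $\varepsilon$-approximate equilibrium in polynomial time, Corollary~\ref{cor:pac} lowers the leading term from the $d^2H^3/\varepsilon^2$ episodes of \citet{li} to $d\ell H^3/\varepsilon^2$.

Two qualifications apply throughout. Our initial states are arbitrary but fixed in advance, whereas the two earlier bounds allow adaptively chosen ones. Also, our lower-order term is $K^{1/3}$ times a polynomial of high degree in $d$ and $H$, so the gain appears only for very large $K$.

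The proof rests on three ideas.
\begin{enumerate}
\item \textbf{Independence through Levels.} A confidence interval for an adaptively designed regression is wider, by about $\sqrt d$, than one for a fixed design. We assign whole episodes to accuracy levels and split each level in two by a fair coin. One half decides what that level explores. The other half is used for estimation, and influences only finer levels.
\item \textbf{Confidence Bounds at Most States.} A union bound over all states would bring back the factor $\sqrt d$. We avoid it because all transition laws at a given step are dominated by one finite measure. It is enough that the intervals be valid outside a set that is small under this measure.
\item \textbf{An Equilibrium for Comparison.} A level has to explore without seeing its own estimates, and it has to use nearly unexploitable policies. Yet a sharper estimate can move the equilibrium to an unexplored region. We show that a single coarse correlated equilibrium (CCE), built from the true transitions, is covered by all levels at once. The error in this statement is at most half of the quantity being bounded.
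\end{enumerate}

\subsection{Related Work}

For linear Markov decision processes (MDPs), the regret $\Ot(\sqrt{d^3H^4K})$ of \citet{jin20} was improved to $\Ot(d\sqrt{H^3K})$ by \citet{he23} and \citet{voql}. For games, sharp dependence on the horizon was obtained in the tabular case by \citet{liu}, and in the different linear mixture model by \citet{chen}. The methods of \citet{jin22} and \citet{huang} for general function classes are not efficient, and their sample complexity in linear games is quadratic in $d$. The work closest to ours is \citet{li}. We are not aware of a $\sqrt{d\ell H^3K}$ bound even for linear MDPs.

For linear contextual bandits with few actions, the factor $\sqrt d$ is saved by the layered algorithms of \citet{auer} and \citet{chu}, from which we take the idea of levels. \citet{he21} used levels in linear MDPs to obtain uniform-PAC bounds. The layered bandit algorithms also need contexts fixed in advance. There the restriction is necessary: \citet{tjin} proves a lower bound of $\Omega(|\mA|^{1/4}\sqrt{dK})$ for adaptive contexts and $2\le|\mA|\le d$.

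Several other components are borrowed. The CCE of upper and lower bounds, and its rounding to a net, are due to \citet{xie}. An uncertainty envelope that inflates the variance weights and is tested at the initial state is due to \citet{li}; our level $0$ is a version of it. Separating $V^*$ from a small remainder follows \citet{azar}. The weighted regressions and the rare monotone updates follow \citet{zgs}, \citet{zg} and \citet{he23}. Squared widths serve as exploration rewards in \citet{menard} and \citet{wagenmaker}. Planning a design separately from sampling it appears in \citet{zanette}, and separate upper and lower minimax iterations appear in \citet{zhong}. Our global test resembles the constraint of \citet{monster}, which lets worse policies be covered less well.

\section{Background and Preliminaries}

\subsection{Notation}

We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$. Let $\|y\|_A=\sqrt{y^\top Ay}$ and $[u]_+=\max\{u,0\}$, and let $\Pi_m$ denote clipping to $[-m,m]$. For a function $Q(x,a,b)$ and a distribution $\sigma$ on $\mA\times\mA$ with marginals $\pi,\nu$, the expressions $Q(x,\sigma)$, $Q(x,a,\nu)$ and $Q(x,\pi,b)$ denote expectations. The value of the matrix game $Q(x,\cdot,\cdot)$ is $\val Q(x)$. We call $\sigma$ a CCE of $(Q,Q')$ at $x$ if
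\[
\max_aQ(x,a,\nu)\le Q(x,\sigma)\qquad\text{and}\qquad\min_bQ'(x,\pi,b)\ge Q'(x,\sigma).
\]
A CCE always exists. All ties are broken by fixed measurable rules.

\subsection{Simultaneous-Move Markov Games}

The state space $\mS$ is a measurable space, and $2\le|\mA|<\infty$. At step $h\in[H]$ and state $x$, the maximizer picks $a\in\mA$ and the minimizer picks $b\in\mA$. With $z=(x,a,b)$, the reward $r_h(z)\in[-1,1]$ is observed and the next state is drawn from $\PP_h(\cdot|z)$.

A \emph{joint policy} $\sigma$ assigns a distribution $\sigma_h(x)$ on $\mA\times\mA$ to each $(h,x)$. Its marginal policies are denoted by $\pi$ and $\nu$. We write $\E^\sigma_{h,x}$ for the expectation when $\sigma$ is run from $x$ at step $h$. Inside it, functions are evaluated along the trajectory and $\sum_t$ runs from $h$ to $H$. Let $V_h^\sigma(x)=\E_{h,x}^\sigma\sum_tr_t$. The best-response values $V_h^{*,\nu}$ and $V_h^{\pi,*}$ and the Nash value $V_h^*$ satisfy $V_h^{\pi,*}\le V_h^*\le V_h^{*,\nu}$. All value functions vanish at step $H+1$. We also set
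\[
\PP_hV(z)=\int V\,\mathrm d\PP_h(\cdot|z),\qquad \TT_hV=r_h+\PP_hV,\qquad \VV_hV=\PP_hV^2-(\PP_hV)^2.
\]

\subsection{Linear Structures}

\begin{assumption}\label{as:linear}
There is a known map $\phi:\mS\times\mA\times\mA\to\mathbb R^d$ with $\|\phi\|\le1$ such that $r_h(z)=\phi(z)^\top\theta_h$ and $\PP_h(\cdot|z)=\phi(z)^\top\mu_h(\cdot)$. The unknown vectors $\theta_h$ and vectors of signed measures $\mu_h$ satisfy $\|\theta_h\|\le\sqrt d$ and $\|\int V\,\mathrm d\mu_h\|\le\sqrt d\,\sup|V|$.
\end{assumption}

This is the assumption of \citet{xie}, with the bound on $\mu_h$ in the form used in their proofs. It gives $\TT_hV=\phi^\top w_h(V)$, where $w_h(V)=\theta_h+\int V\,\mathrm d\mu_h$.

\section{Main Results for the Offline Setting}

\subsection{Setup and Performance Metrics}

An arbitrary sequence $x_1^1,\dots,x_1^K$ is fixed before play. Random sequences independent of the play are covered by conditioning. In episode $k$ the learner sees $x_1^k$ and executes a joint policy $\sigma^k$. It observes $z_h^k=(x_h^k,a_h^k,b_h^k)$, $r_h^k=r_h(z_h^k)$ and $\phi_h^k=\phi(z_h^k)$ for each $h$. As in \citet{xie}, it is charged for the marginals of the policy it executes:
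\[
\Gap(K)=\sum_{k=1}^K\Big[V_1^{*,\nu^k}(x_1^k)-V_1^{\pi^k,*}(x_1^k)\Big].
\]
Within an episode we write $x_1=x_1^k$ and $\gap(\sigma)=V_1^{*,\nu}(x_1)-V_1^{\pi,*}(x_1)$.

\subsection{Algorithm}

The inputs are $K$, a failure probability $p\in(0,1)$ and an accuracy $\epsilon\in[K^{-1/2},1]$. For a large absolute constant $c$, set
\begin{gather*}
\iota=\log(2dHK/p),\qquad L=\ell+\iota,\qquad\beta=c\sqrt L,\qquad N=cd^3H^2\iota^2,\\
M=N^4\epsilon^{-1/3},\qquad\lambda_j=2^{-j}N/M,\qquad\alpha_j=H^2\lambda_j.
\end{gather*}
Level $j$ aims at accuracy $\alpha_j$. Let $J$ be the largest $j\ge1$ with $\alpha_j\ge32\epsilon$, or $J=0$ if there is none. If $K<N^5$, our bound holds for any play, so we assume $K\ge N^5$. Then
\[
N^4\le M\le K,\qquad J\le\iota,\qquad 1/K\le\alpha_J<64\epsilon .
\]

Past episodes are stored in disjoint sets: \emph{design sets} $\mD^0,\dots,\mD^J$ and \emph{estimation sets} $\mE^1,\dots,\mE^J$. A stored transition carries weights $u_h^\tau$ and $v_h^\tau$, defined below, which are frozen in its own episode $\tau$. All other objects refer to the start of the current episode.

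\paragraph{Least-squares estimates.} Level $0$ uses ordinary ridge regression:
\[
\Lambda_h^0=I+\sum_{\tau\in\mD^0}\phi_h^\tau(\phi_h^\tau)^\top,\qquad
\wh_h^0(V)=(\Lambda_h^0)^{-1}\sum_{\tau\in\mD^0}\phi_h^\tau\big[r_h^\tau+V(x_{h+1}^\tau)\big].
\]
Let $\widehat\PP_hV$ be the function $\phi^\top\wh_h^0(V)$ computed with the rewards omitted. Level $j\ge1$ corrects this estimate by weighted regression:
\begin{gather*}
\Lambda_h^j=\frac{\Lambda_h^0}{N^2}+\sum_{\tau\in\mD^j}\frac{\phi_h^\tau(\phi_h^\tau)^\top}{v_h^\tau},\qquad
\Lt_h^j=\frac{\Lambda_h^0}{N^2}+\sum_{\tau\in\mE^j}\frac{\phi_h^\tau(\phi_h^\tau)^\top}{v_h^\tau},\\
\wh_h^j(V)=\wh_h^0(V)+(\Lt_h^j)^{-1}\sum_{\tau\in\mE^j}\frac{\phi_h^\tau}{v_h^\tau}\big[r_h^\tau+V(x_{h+1}^\tau)-(\phi_h^\tau)^\top\wh_h^0(V)\big].
\end{gather*}
The widths are $\rho_h^0=N\|\phi\|_{(\Lambda_h^0)^{-1}}$ and $\rho_h^j=\beta\|\phi\|_{(\Lambda_h^j)^{-1}}$ for $j\ge1$.

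\paragraph{Upper and lower values.} For $0\le j\le J$ define the backups
\begin{align*}
\overline\TT_h^jV&=\Pi_{H-h+1}\max\Big\{\phi^\top\wh_h^0(V)-\rho_h^0,\ \min_{0\le i\le j}\big[\phi^\top\wh_h^i(V)+\rho_h^i\big]\Big\},\\
\underline\TT_h^jV&=\Pi_{H-h+1}\min\Big\{\phi^\top\wh_h^0(V)+\rho_h^0,\ \max_{0\le i\le j}\big[\phi^\top\wh_h^i(V)-\rho_h^i\big]\Big\}.
\end{align*}
Set $\Qo_h^j=\overline\TT_h^j\Vo_{h+1}^j$ and $\Vo_h^j=\val\Qo_h^j$. Likewise set $\Qu_h^j=\underline\TT_h^j\Vu_{h+1}^j$ and $\Vu_h^j=\val\Qu_h^j$. For a joint policy $\sigma$, set
\[
\Vo_h^{j,\nu}(x)=\max_a\big[\overline\TT_h^j\Vo_{h+1}^{j,\nu}\big](x,a,\nu_h(x)),\qquad
\Vu_h^{j,\pi}(x)=\min_b\big[\underline\TT_h^j\Vu_{h+1}^{j,\pi}\big](x,\pi_h(x),b),
\]
and let $g_h^{j,\sigma}=\Vo_h^{j,\nu}-\Vu_h^{j,\pi}$.

\paragraph{Envelope and weights.} Exploration at level $j\ge0$ is planned from its design set, using
\[
\Gamma_h^j=I+\sum_{\tau\in\mD^j}\frac{\phi_h^\tau(\phi_h^\tau)^\top}{u_h^\tau},\qquad
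\overline\PP_h^jF=\phi^\top(\Gamma_h^j)^{-1}\sum_{\tau\in\mD^j}\frac{\phi_h^\tau F(x_{h+1}^\tau)}{u_h^\tau}+N^3\|\phi\|_{(\Gamma_h^j)^{-1}}.
\]
Let $f_h^0=\|\phi\|^2_{(\Lambda_h^0)^{-1}}+1/K$. We maintain functions $G_h(z)$, initially equal to $2(H-h+1)$, and set $S_h(x)=\max_{a,b}G_h(x,a,b)$ and $S_{H+1}=0$. A \emph{refresh} performs
\begin{equation}\label{eq:refresh}
G_h\leftarrow\min\big\{G_h,\ f_h^0+[\overline\PP_h^0S_{h+1}]_+\big\},\qquad h=H,\dots,1.
\end{equation}
Thus $G_h$ never increases, and $1/K\le f_h^0\le G_h\le2H$ at all times. Define
\begin{gather*}
U_h=N\sqrt{HS_h},\qquad R_h=H^2+HM^2S_h,\qquad\omega_h=H+M^2G_h,\\
v_h=2\Big[\widehat\PP_h(\Vo_{h+1}^0)^2-\big(\Pi_H\widehat\PP_h\Vo_{h+1}^0\big)^2\Big]_++2\omega_h .
\end{gather*}
The function $U_h$ will bound the errors of the value estimates, and $R_h$ will bound the total weight still to come. For an episode $\tau$ of level $j$ we record, using the functions of that episode,
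\[
G_h^\tau=G_h(z_h^\tau),\qquad v_h^\tau=v_h(z_h^\tau),\qquad u_h^\tau=\max\big\{G_h^\tau,\|\phi_h^\tau\|_{(\Gamma_h^j)^{-1}}\big\}.
\]

\paragraph{Exploration.} The exploration reward of level $j\ge1$ is
\begin{equation}\label{eq:f}
f_h^j=\min\Big\{\rho_h^0,\ \lambda_jv_h,\ \frac{(\rho_h^j)^2}{\lambda_jv_h}\Big\}.
\end{equation}
A \emph{menu} $\Sigma$ assigns to each $(h,x)$ a nonempty polytope $\Sigma_h(x)$ of distributions on $\mA\times\mA$. A joint policy is a menu of singletons. The optimistic exploration value of a menu is
\begin{equation}\label{eq:F}
F_h^{j,\Sigma}(x)=\min\Big\{U_h(x),\ \Big[\max_{\sigma\in\Sigma_h(x)}\big(f_h^j+\overline\PP_h^jF_{h+1}^{j,\Sigma}\big)(x,\sigma)\Big]_+\Big\},
\end{equation}
and the maximizers form its \emph{greedy policy}. For $s\ge0$, let $\Sigma_h^{j,s}(x)$ consist of the distributions whose marginals satisfy
\begin{equation}\label{eq:menu}
\max_a\Qo_h^j(x,a,\nu)\le\Vo_h^j(x)+sR_h(x),\qquad\min_b\Qu_h^j(x,\pi,b)\ge\Vu_h^j(x)-sR_h(x).
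\end{equation}
This set contains the product of a maximin strategy of $\Qu_h^j$ and a minimax strategy of $\Qo_h^j$.

\paragraph{A finite policy class.} Consider the formulas for
\[
G_h,\qquad\overline\TT_h^jV,\qquad\underline\TT_h^jV,\qquad f_h^j+\overline\PP_h^jF,\qquad\phi^\top w\pm4\max_{1\le i\le j}f_h^i,
\]
with an empty maximum read as $0$. The data enter them only through terms of the form $\phi^\top w$ and $\|A\phi\|$. Let $\mQ$ be the deterministic class obtained by allowing arbitrary $\|w\|,\|A\|_{\mathrm F}\le K^4$ in each term, and at most $1+2dH\log_2(1+K^2)$ refreshes in $G_h$. Fix a minimal $K^{-5}$-net of $\mQ$ in the supremum norm. For each pair of net points, fix a CCE at every state. Let $\Pol$ be the set of joint policies that use one such rule at each step. We call $\sigma\in\Pol$ \emph{$j$-tame} if $g_h^{j,\sigma}\le13U_h$ at all steps and states.

\paragraph{Tests.} Test $0$ fails if $S_1(x_1)>H/M^2$, and it then proposes the policy maximizing $G_h(x,\cdot,\cdot)$. Test $j\ge1$ has three versions.
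\begin{itemize}
\item \emph{Global.} It fails if some $(j-1)$-tame $\sigma\in\Pol$ has $F_1^{j,\sigma}(x_1)>\epsilon\big(1+[g_1^{j-1,\sigma}(x_1)]_+/\alpha_j\big)$. It then proposes such a $\sigma$.
\item \emph{Local.} Let $\Sigma=\Sigma^{j-1,s}$ with $s=500\iota\lambda_j$. The test fails if $F_1^{j,\Sigma}(x_1)>\epsilon$. It then proposes the greedy policy.
\item \emph{Free.} This is the local test with $\Sigma_h(x)$ replaced by the whole simplex.
\end{itemize}

\begin{algorithm}[ht]
\caption{Layered Minimax Value Iteration}\label{alg}
\begin{algorithmic}[1]
\For{episode $k=1,\dots,K$}
\State Refresh if $k=1$, or if some $\det\Lambda_h^0$ or $\det\Gamma_h^0$ has doubled since the last refresh.
\State Receive $x_1^k$ and run tests $0,1,\dots,J$ in order until one fails.
\If{test $j$ fails} \Comment{an episode of level $j$}
\State Execute the proposed policy.
\State If $j=0$, add $k$ to $\mD^0$. Otherwise add $k$ to $\mD^j$ or to $\mE^j$ by a fair coin.
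\Else
\State Execute a product policy from $\Sigma^{J,0}$ and discard the data.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{thm}[Offline, Simultaneous Moves]\label{thm:main}
There is an absolute constant $c$ for which the following holds. Suppose that Assumption~\ref{as:linear} holds and that the initial states are fixed in advance. Run Algorithm~\ref{alg} with $\epsilon=\sqrt{\kappa dLH^3\iota/K}$.
\begin{enumerate}[label=(\alph*)]
\item With global tests and $\kappa=1$, with probability at least $1-p$,
\[
\Gap(K)\lesssim\sqrt{dLH^3K\iota^3}+N^{15}K^{1/3}.
\]
\item With local tests and $\kappa=H\iota$, with probability at least $1-p$,
\[
\Gap(K)\lesssim\sqrt{dLH^4K\iota^4}+N^{15}K^{1/3}.
\]
\end{enumerate}
Here $L=\min\{d,\log|\mA|\}+\iota$ and $N=cd^3H^2\iota^2$.
\end{thm}

Section~\ref{sec:proof} contains the proof. Since $N^{15}K^{1/3}\le\sqrt K+N^{45}$, the second term can be replaced by an additive polynomial in $d$, $H$ and $\iota$. We have not optimized its degree.

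\paragraph{Optimality of the bound.} The leading term in part (a) is optimal in $d$, $|\mA|$, $H$ and $K$, up to powers of $\iota$. The following is proved in Appendix~\ref{app:lower}.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $d\ge4$, $H\ge2$ and $K\ge d^2H$. For every algorithm there are a game satisfying Assumption~\ref{as:linear} and a fixed sequence of initial states such that $\E\Gap(K)\gtrsim\sqrt{d\ell H^3K}$.
\end{thm}

\paragraph{Computational complexity.} With local or free tests, every function is stored as polynomially many vectors and matrices. It needs to be evaluated only at visited states, where \eqref{eq:F} and the matrix games are linear programs with $O(|\mA|^2)$ variables. The algorithm therefore uses $\mathrm{poly}(d,H,K,|\mA|)$ arithmetic operations and linear programs of polynomial size. Part (b) improves on the leading term of \citet{li} when $d$ exceeds $H\ell$ by logarithmic factors. The global test enumerates $\Pol$ and checks tameness at all states, so part (a) is a statistical result only.

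\paragraph{Sample complexity.} If only the output policy is evaluated, efficiency costs no factor of $H$.

\begin{cor}[Sample Complexity]\label{cor:pac}
Suppose that Assumption~\ref{as:linear} holds, that all episodes start at $x_1$, and that $K\ge N^{23}$. Run Algorithm~\ref{alg} with free tests and $\epsilon=c\beta\sqrt{dH^3\iota/K}$. With probability at least $1-p$, some episode passes all tests, and its policy pair satisfies
\[
V_1^{*,\nu}(x_1)-V_1^{\pi,*}(x_1)\lesssim\sqrt{dLH^3\iota^3/K}.
\]
Hence $\Ot(d\ell H^3/\varepsilon^2+\mathrm{poly}(d,H))$ episodes suffice to find an $\varepsilon$-approximate Nash equilibrium.
\end{cor}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The argument has five steps and covers all three versions of the tests.
\begin{enumerate}[label=\roman*.]
\item \textbf{Independence and uniform concentration.} We identify what each level depends on and prove crude uniform bounds.
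\item \textbf{Least-squares estimation error.} We show that the narrow widths $\rho_h^j$ are valid outside a negligible set of states.
\item \textbf{Upper and lower confidence bounds.} We turn these widths into certificates for the duality gap.
\item \textbf{Comparison with a CCE.} We show that passing tests $0,\dots,j$ makes the certificate of level $j$ small.
\item \textbf{Final bound.} We bound the cost of the failed tests.
\end{enumerate}
The standard tools are stated in Appendix~\ref{app:tech}. The letter $C$ denotes absolute constants that do not depend on $c$, and $N_0=N/c$. Each concentration bound is applied with failure probability $\delta=pK^{-10}$, after the union bound over the relevant nets, for each of the fewer than $K^2$ triples $(k,h,j)$. Lemma~\ref{lem:fine} spends a further $K^6\delta$. The total is below $p$, and the lemmas of this section hold on the remaining event, in every episode. We write
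\[
\eta_h^\tau(V)=V(x_{h+1}^\tau)-\PP_hV(z_h^\tau).
\]

\subsection{Independence and Uniform Concentration}

Before play, draw an independent coin for each episode and each level $j\ge1$. Also draw an independent seed for each episode and each of the sets $\mD^j,\mE^j$. The seed generates the trajectory if the episode is assigned to that set. Discarded episodes use separate seeds. For $j\ge1$, let $\mH^j$ be generated by the coins and seeds of levels below $j$, over \emph{all} $K$ episodes. Let $\mH_+^j$ also include the coins of level $j$ and the seeds of $\mD^j$.

\begin{lem}[Independence]\label{lem:indep}
Let $j\ge1$.
\begin{enumerate}[label=(\alph*)]
\item The objects $\Lambda_h^0$, $G_h$, $v_h$ and the menus of test $j$, in all episodes, are $\mH^j$-measurable. Given $\mH^j$, episodes of level $j$ still have fair coins and follow the true transitions.
\item Fix $h$ and the current episode. Given $\mH_+^j$ and $(z_h^\tau)_{\tau\in\mE^j}$, the states $(x_{h+1}^\tau)_{\tau\in\mE^j}$ are independent, with laws $\PP_h(\cdot|z_h^\tau)$.
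\end{enumerate}
\end{lem}

\begin{proof}
Test $i$ and its proposal use only the deterministic initial state, the data of levels below $i$, and $\mD^i$. Whether test $i$ is reached depends only on earlier tests. By induction over episodes, all data of levels below $j$ are therefore $\mH^j$-measurable. The coins and seeds of level $j$ are independent of $\mH^j$, which proves (a).

The same induction shows that $\mH_+^j$ determines which episodes enter $\mE^j$ and which policies they execute. Given $\mH_+^j$, those episodes are independent runs of fixed Markov policies. This proves (b).
\end{proof}

Let $\mV$ be the class of functions bounded by $H$ in absolute value that are zero or have one of the forms $\val Q(x)$, $\max_aQ(x,a,\nu_h(x))$ or $\min_bQ(x,\pi_h(x),b)$, with $Q\in\mQ$ and $\sigma\in\Pol$. By Lemma~\ref{lem:cover}, it contains all upper and lower values used by the algorithm. These forms are nonexpansive in $Q$. Hence each subset of $\mV$ contains a $K^{-5}$-net of itself of log-size at most $CN_0$.

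\begin{lem}[Crude Bounds]\label{lem:crude}\
\begin{enumerate}[label=(\alph*)]
\item For all $V\in\mV$, we have $\|\wh_h^0(V)-w_h(V)\|_{\Lambda_h^0}\le N$, $|\widehat\PP_hV-\PP_hV|\le\rho_h^0$ and $|\widehat\PP_hV^2-\PP_hV^2|\le H\rho_h^0$.
\item Whenever the algorithm applies $\overline\PP_h^j$ to a function $F$, we have $0\le\overline\PP_h^jF-\PP_hF\le2N^3\|\phi\|_{(\Gamma_h^j)^{-1}}$.
\item $f_h^0+\PP_hS_{h+1}\le G_h\le2f_h^0+\PP_hS_{h+1}+3N^3\|\phi\|_{(\Gamma_h^0)^{-1}}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply Lemma~\ref{lem:conc}(c) to $V$ and $V^2/H$ over a net of $\mV$. The noise term has norm at most $CH\sqrt{N_0}$. Passing to the net costs at most $1$, and the ridge bias is at most $2H\sqrt d$. The sum is at most $N$.

(b) and (c). We first prove the bound in (b) for those $F$ that satisfy
\begin{equation}\label{eq:cond}
\PP_hF^2(z_h^\tau)\le N^2Hu_h^\tau\qquad\text{for all }\tau\in\mD^j.
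\end{equation}
The functions in question take values in $[0,B]$, where $B=2NH$. For $j=0$ they have the form $\max_{a,b}Q(\cdot,a,b)$ with $Q\in\mQ$. For $j\ge1$, condition on $\mH^j$. There are then at most $K|\Pol|$ choices of menu and envelope in \eqref{eq:F}. In both cases the possible functions have a fixed $K^{-5}$-net of log-size at most $CN_0$.

For $F'$ in this net and $y'$ in a $K^{-5}$-net of the unit ball, define
\[
X_\tau=\mathbf 1\big\{\tau\in\mD^j,\ \|y'\|_{\Gamma_h^j}\le2\text{ at the start of episode }\tau\big\}\,\frac{y'^\top\phi_h^\tau}{u_h^\tau}\,\eta_h^\tau(F').
\]
These are martingale differences, and $|X_\tau|\le2B$ by the definition of $u_h^\tau$. Apply Lemma~\ref{lem:conc}(a) to all of these sequences.

Now let $F$ satisfy \eqref{eq:cond}, let $\|y\|_{\Gamma_h^j}\le1$, and let $F',y'$ be the nearest net points. Since $u_h^\tau\ge1/K$, we have $\|y'\|_{\Gamma_h^j}\le2$ in the current episode, and hence in all earlier ones. We also have $\PP_hF'^2(z_h^\tau)\le B^2u_h^\tau$. The conditional variances therefore sum to at most $4B^2$, so $\sum_\tau X_\tau\le CBN_0$. Returning to $(F,y)$ changes the sum by at most $1$, and the ridge bias is at most $B\sqrt d$. The regression error thus has $\Gamma_h^j$-norm at most $CBN_0\le N^3$, which gives the bound in (b).

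The left inequality in (c) holds initially, and it is preserved when $f_h^0$ or $S_{h+1}$ decreases. Suppose that it held in all earlier episodes. Since $S_{h+1}$ never increases, for each earlier $\tau$ we have
\begin{equation}\label{eq:past}
\PP_hU_{h+1}^2(z_h^\tau)=N^2H\,\PP_hS_{h+1}(z_h^\tau)\le N^2HG_h^\tau .
\end{equation}
So \eqref{eq:cond} holds whenever $0\le F\le U_{h+1}$. This includes $F=S_{h+1}$, and hence a refresh preserves the left inequality. By induction, that inequality and \eqref{eq:past} always hold. The functions in \eqref{eq:F} also lie between $0$ and $U_{h+1}$, so (b) follows.

Just after a refresh, (b) gives $G_h\le f_h^0+\PP_hS_{h+1}+2N^3\|\phi\|_{(\Gamma_h^0)^{-1}}$. If $A'\succeq A\succ0$ and $\det A'\le2\det A$, then $A'\preceq2A$. This yields the right inequality in (c) until the next refresh.
\end{proof}

Part (c) and the Cauchy--Schwarz inequality imply, for every joint policy $\sigma$ and all $t\ge h$,
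\begin{equation}\label{eq:env}
\E_{h,x}^\sigma G_t\le\E_{h,x}^\sigma S_t\le S_h(x),\qquad\E_{h,x}^\sigma\sum_t\rho_t^0\le U_h(x).
\end{equation}

Let $V$ be one of $\Vo^j,\Vu^j,\Vo^{j,\nu},\Vu^{j,\pi}$, with $\sigma\in\Pol$. Its \emph{residual} $e_h$ is the corresponding backup of $V_{h+1}$ minus $\TT_hV_{h+1}$. Then $V$ is exactly the Nash value, or the best-response value, of the game with true transitions and rewards $r_h+e_h$. Before clipping, each backup lies in the interval $\phi^\top\wh_h^0(V_{h+1})\pm\rho_h^0$. Both this interval and the clipping range contain $\TT_hV_{h+1}$. So $|e_h|\le\min\{2\rho_h^0,2H\}$, and \eqref{eq:env} gives
\begin{equation}\label{eq:close}
|\Vo_h^j-V_h^*|,\quad|\Vu_h^j-V_h^*|,\quad|\Vo_h^{j,\nu}-V_h^{*,\nu}|,\quad|\Vu_h^{j,\pi}-V_h^{\pi,*}|\ \le\ 2U_h .
\end{equation}

\begin{lem}[Weights]\label{lem:weights}
We have $v_h\ge\VV_hV_{h+1}^*$ and $\lambda_0v_h\ge N\sqrt{G_h}\ge\rho_h^0$. If $|Y-V_{h+1}^*|\le9U_{h+1}$, then $v_h\le4\VV_hY+4\omega_h$.
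\end{lem}

\begin{proof}
Put $\widehat V=\Vo_{h+1}^0$. By Lemma~\ref{lem:crude}(a), the bracket in the definition of $v_h$ differs from $\VV_h\widehat V$ by at most $3H\rho_h^0\le3HN\sqrt{G_h}\le\omega_h/2$. Hence
\[
2\VV_h\widehat V+\omega_h\le v_h\le2\VV_h\widehat V+3\omega_h.
\]
If $|Y'-Y''|\le11U_{h+1}$, then $\VV_hY'\le2\VV_hY''+242N^2HG_h\le2\VV_hY''+\omega_h/2$. By \eqref{eq:close}, this applies to the pairs $(V_{h+1}^*,\widehat V)$ and $(\widehat V,Y)$. Finally, $v_h\ge\omega_h\ge M\sqrt{G_h}$.
\end{proof}

\subsection{Least-squares Estimation Error}

\begin{lem}[Narrow Confidence Intervals]\label{lem:fine}
In each episode there are sets $B_h\subseteq\mS$ with $x_1\notin B_1$ and $\sup_z\PP_{h-1}(B_h|z)\le K^{-3}$ for $h\ge2$, such that
\[
\big|\phi(x,a,b)^\top\wh_h^j(V)-\TT_hV(x,a,b)\big|\le\rho_h^j(x,a,b)
\]
for all $x\notin B_h$, all $a,b,j$, and all $V\in\mV$ with $|V-V_{h+1}^*|\le20U_{h+1}$.
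\end{lem}

\begin{proof}
The case $j=0$ is Lemma~\ref{lem:crude}(a). Fix the episode, $h$ and $j\ge1$, and drop $h,j$ from the notation. We work on the event that the level-$0$ statements of Lemma~\ref{lem:crude} hold. This event is $\mH^1$-measurable, and it implies \eqref{eq:past} and Lemma~\ref{lem:weights}. Put $A=\Lambda_h^0/N^2$. Since $\Lambda_h^0$ only grows, $\|\phi^\tau\|_{A^{-1}}\le N\sqrt{G^\tau}$ for every earlier $\tau$.

\emph{The two halves are comparable.} Condition on $\mH^j$, which fixes $A$. If $\|y\|_A=1$, then $\xi_\tau=(y^\top\phi^\tau)^2/v^\tau\le N^2/M^2\le N^{-6}$. The variables $\xi_\tau\mathbf 1\{\tau\in\mD^j\}$ and $\xi_\tau\mathbf 1\{\tau\in\mE^j\}$ have the same conditional mean. Apply Lemma~\ref{lem:conc}(b) to both, over a $K^{-5}$-net of such $y$ in the $A$-norm. Including the net error, we obtain $\sum_{\mD^j}\xi_\tau\le4\sum_{\mE^j}\xi_\tau+1$ for all such $y$. Hence $\Lambda\preceq4\Lt$.

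\emph{Decomposition.} Let $Z(V)=\sum_{\tau\in\mE^j}\phi^\tau\eta^\tau(V)/v^\tau$. Then
\begin{equation}\label{eq:decomp}
\Lt\big(\wh^j(V)-w(V)\big)=A\big(\wh^0(V)-w(V)\big)+Z(V-V_{h+1}^*)+Z(V_{h+1}^*).
\end{equation}
The first term on the right has $\Lt^{-1}$-norm at most $1$, by Lemma~\ref{lem:crude}(a) and $\Lt\succeq A$. For the other two, condition as in Lemma~\ref{lem:indep}(b). This fixes $\Lt$, the weights and $U_{h+1}$, and it makes the summands of $Z$ independent and centered. For $\|y\|_{\Lt}\le1$ we have
\[
\sum_{\tau\in\mE^j}\frac{(y^\top\phi^\tau)^2}{v^\tau}\le1,\qquad\frac{|y^\top\phi^\tau|}{v^\tau}\le\frac NM .
\]
In particular, each summand of $y^\top Z$ below is bounded by $4HN/M\le N^{-2}$.

\emph{The remainder.} By \eqref{eq:past} and $v^\tau\ge M^2G^\tau$, the variance of $y^\top Z(V-V_{h+1}^*)$ is at most $400N^2H/M^2\le N^{-4}$. Apply Bernstein's inequality with $t=CN_0$, over a net of the allowed $V$ and a $\frac12$-net of the $\Lt$-unit sphere. This gives $\|Z(V-V_{h+1}^*)\|_{\Lt^{-1}}\le3$ for all allowed $V$.

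\emph{The main term.} The variance of $y^\top Z(V_{h+1}^*)$ is at most $1$, by Lemma~\ref{lem:weights}. We claim that for each fixed $x$, with probability at least $1-\delta$,
\begin{equation}\label{eq:point}
\big|\phi(x,a,b)^\top\Lt^{-1}Z(V_{h+1}^*)\big|\le C\sqrt L\,\|\phi(x,a,b)\|_{\Lt^{-1}}\qquad\text{for all }a,b.
\end{equation}
If $\log|\mA|\le d$, use Bernstein's inequality with $t=CL$ in the $|\mA|^2$ directions $\Lt^{-1}\phi(x,a,b)$. Otherwise use it on a $\frac12$-net of the $\Lt$-unit sphere, which has at most $5^d$ points.

Let $B_h$ be the set of states at which \eqref{eq:point} fails for some $j$. For $h\ge2$, let $\bar\mu_h$ be the sum of the total variation measures of the coordinates of $\mu_{h-1}$. This measure is deterministic, has mass at most $d^{3/2}\le K$, and dominates every $\PP_{h-1}(\cdot|z)$. Let $\bar\mu_1$ be the point mass at $x_1$. By Fubini's theorem, the expectation of $\bar\mu_h(B_h)$ on our event is at most $KJ\delta$. By Markov's inequality, $\bar\mu_h(B_h)\le K^{-3}$ for all episodes and steps, except with probability $K^6\delta$.

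For $x\notin B_h$, \eqref{eq:decomp} bounds the error by $(4+C\sqrt L)\|\phi\|_{\Lt^{-1}}$. This is at most $\beta\|\phi\|_{\Lambda^{-1}}$, because $\Lambda\preceq4\Lt$.
\end{proof}

We call the states outside $B_h$ \emph{regular}. From a regular state, any policy visits an irregular state with probability at most $HK^{-3}$. We shall use the following consequence several times:
\begin{equation}\label{eq:rare}
\text{terms of size at most $N$ per step on that event contribute at most $1/K$ in expectation.}
\end{equation}

\subsection{Upper and Lower Confidence Bounds}

\begin{lem}[Certificates]\label{lem:cert}
Let $0\le j\le J$.
\begin{enumerate}[label=(\alph*)]
\item At regular states, the residuals of $\Vo^j$, and those of $\Vo^{j,\nu}$ for $j$-tame $\sigma$, satisfy
\[
0\le e_h\le2\lambda_jv_h+4\max_{1\le i\le j}f_h^i.
\]
For $\Vu^j$ and $\Vu^{j,\pi}$, the same bounds hold for $-e_h$.
\item At regular states, $\Vu_h^j-1/K\le V_h^*\le\Vo_h^j+1/K$. If $\sigma$ is $j$-tame, then $\gap(\sigma)\le g_1^{j,\sigma}(x_1)+2/K$.
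\item If test $0$ passes, every policy $\sigma$ from $\Sigma^{j,s}$ has $\gap(\sigma)\le\Vo_1^j(x_1)-\Vu_1^j(x_1)+4sH^3+2/K$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $\sigma$ is $j$-tame, then \eqref{eq:close} gives $V_h^{*,\nu}-V_h^{\pi,*}\le17U_h$. All four sequences are therefore within $19U_h$ of $V_h^*$. By Lemma~\ref{lem:fine}, the upper residuals lie in $[0,2\min_{i\le j}\rho_h^i]$ at regular states, as do the negatives of the lower residuals. It remains to show that
\[
\min_{0\le i\le j}\rho_h^i\le\lambda_jv_h+2\max_{1\le i\le j}f_h^i .
\]
Fix $z$. The claim is clear if $\rho_h^j\le\lambda_jv_h$. Otherwise let $i$ be the first index with $\rho_h^i>\lambda_iv_h$. Lemma~\ref{lem:weights} shows that $i\ge1$. Then $f_h^i=\min\{\rho_h^0,\lambda_iv_h\}$ and $\rho_h^{i-1}\le2\lambda_iv_h$, so $\min\{\rho_h^0,\rho_h^{i-1}\}\le2f_h^i$.

(b) By (a) and \eqref{eq:rare}, adding an upper residual to the rewards lowers the value of any policy, from a regular state, by at most $1/K$. The same is then true of Nash and best-response values. The lower residuals are symmetric.

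(c) For any policy $\pi'$ of the maximizer, telescoping gives
\[
V_1^{\pi',\nu}(x_1)-\Vo_1^j(x_1)=\E_{1,x_1}^{\pi',\nu}\sum_t\big(\Qo_t^j-\Vo_t^j-e_t\big)\le s\,\E_{1,x_1}^{\pi',\nu}\sum_tR_t+\frac1K .
\]
By \eqref{eq:env} and test $0$, the last expectation is at most $HR_1(x_1)\le2H^3$. Add the symmetric bound for $\pi$.
\end{proof}

\subsection{Comparison with a Coarse Correlated Equilibrium}

The next lemma is the main step.

\begin{lem}[Passed Tests Give Accuracy]\label{lem:key}
If tests $0,\dots,j$ pass, then $\Vo_1^j(x_1)-\Vu_1^j(x_1)\lesssim\alpha_j+\iota\epsilon$.
\end{lem}

\begin{proof}
\emph{The comparison policy.} Let $f_h=\max_{1\le i\le j}f_h^i$, so that $0\le f_h\le\rho_h^0\le N$. Going backward in $h$, define
\[
\Qo_h^\circ=\TT_h\Vo_{h+1}^\circ+4f_h,\qquad\Qu_h^\circ=\TT_h\Vu_{h+1}^\circ-4f_h .
\]
Both functions lie in $\mQ$, since the values involved are bounded by $5NH$. Let $\sigma_h^\circ$ be the CCE rule of the nearest pair of net points. Set $\Vo_h^\circ(x)=\Qo_h^\circ(x,\sigma_h^\circ(x))$ and $\Vu_h^\circ(x)=\Qu_h^\circ(x,\sigma_h^\circ(x))$. Then $\sigma^\circ\in\Pol$, and by \eqref{eq:env},
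\begin{equation}\label{eq:W}
W_h(x):=\Vo_h^\circ(x)-\Vu_h^\circ(x)=8\,\E_{h,x}^{\sigma^\circ}\sum_tf_t\le8U_h(x).
\end{equation}
The CCE inequalities hold for $(\Qo_h^\circ,\Qu_h^\circ)$ up to $2K^{-5}$. Backward induction gives, for all $\pi',\nu',h,x$,
\begin{equation}\label{eq:dev}
\E_{h,x}^{\pi',\nu^\circ}\sum_t(r_t+4f_t)\le\Vo_h^\circ(x)+\frac1K,\qquad
\E_{h,x}^{\pi^\circ,\nu'}\sum_t(r_t-4f_t)\ge\Vu_h^\circ(x)-\frac1K .
\end{equation}
So $V_h^*$, $V_h^{*,\nu^\circ}$, $V_h^{\pi^\circ,*}$ and $V_h^{\sigma^\circ}$ all lie in $[\Vu_h^\circ-1/K,\Vo_h^\circ+1/K]$. This interval has length at most $9U_h$, because $U_h\ge2/K$ for $h\le H$. By \eqref{eq:close}, $\sigma^\circ$ is $i$-tame for every $i$.

\emph{Total variance.} We claim that
\begin{equation}\label{eq:ltv}
\E_{h,x}^{\sigma}\sum_tv_t\le20R_h(x)\qquad\text{for }\sigma=(\pi',\nu^\circ),\ (\pi^\circ,\nu')\text{ or }\sigma^\circ .
\end{equation}
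In the three cases take $Y=V^{*,\nu^\circ}$, $V^{\pi^\circ,*}$ and $V^{\sigma^\circ}$, respectively. The process $X_t=\sum_{t'=h}^{t-1}r_{t'}+Y_t(x_t)$ stays in $[-H,H]$. It is a supermartingale, a submartingale and a martingale, respectively. In the first and third cases, conditioning on the history up to $x_t$ gives
\[
\E_t(H-X_{t+1})^2\ge(H-X_t)^2+\E_t\,\VV_tY_{t+1}(z_t).
\]
In the second case the same holds with $H+X$ in place of $H-X$. Thus $\E_{h,x}^\sigma\sum_t\VV_tY_{t+1}\le4H^2$. Lemma~\ref{lem:weights} and \eqref{eq:env} now give \eqref{eq:ltv}.

\emph{The comparison policy as seen by level $i$.} Let $0\le i\le j$, and let $x$ be regular. Let $e$ be the residual of $\Vo^i$ or of $\Vo^{i,\nu^\circ}$. Combining Lemma~\ref{lem:cert}(a) with \eqref{eq:rare}, \eqref{eq:dev} and \eqref{eq:ltv}, we get
\[
\sup_{\pi'}\E_{h,x}^{\pi',\nu^\circ}\sum_t(r_t+e_t)\le\Vo_h^\circ(x)+40\lambda_iR_h(x)+\frac2K .
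\]
For the residual of $\Vo^{i,\nu^\circ}$, the left side equals $\Vo_h^{i,\nu^\circ}(x)$. For that of $\Vo^i$, it is at least $\max_a\Qo_h^i(x,a,\nu_h^\circ(x))$, which is at least $\Vo_h^i(x)$. Since $\lambda_iR_h\ge1/K$, we conclude that
\begin{equation}\label{eq:seen}
\Vo_h^i(x),\quad\max_a\Qo_h^i(x,a,\nu_h^\circ(x)),\quad\Vo_h^{i,\nu^\circ}(x)\ \le\ \Vo_h^\circ(x)+42\lambda_iR_h(x).
\end{equation}
The symmetric lower bounds hold as well. Write $W=W_1(x_1)$. Since $R_1(x_1)\le2H^2$,
\begin{equation}\label{eq:root}
\Vo_1^i(x_1)-\Vu_1^i(x_1)\le W+168\alpha_i,\qquad g_1^{i,\sigma^\circ}(x_1)\le W+168\alpha_i .
\end{equation}

It remains to prove $W\lesssim\iota\epsilon$. Put $m_i=\E_{1,x_1}^{\sigma^\circ}\sum_tf_t^i$, so that $W\le8\sum_{i=1}^jm_i$. By \eqref{eq:env}, the expected total of $f^i$ from $(h,x)$ lies in $[0,U_h(x)]$ under every policy. Lemma~\ref{lem:crude}(b) and backward induction then show that $F_h^{i,\Sigma}(x)$ bounds this total for every policy from $\Sigma$.

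\emph{Free tests.} Here $m_i\le\epsilon$, so $W\le8\iota\epsilon$.

\emph{Global tests.} The policy $\sigma^\circ$ is tame and test $i$ passes. By \eqref{eq:root} at level $i-1$,
\[
m_i\le\epsilon\Big(1+\frac{W+336\alpha_i}{\alpha_i}\Big)=337\epsilon+\frac{\epsilon}{\alpha_i}W .
\]
Since $\sum_{i=1}^J1/\alpha_i\le1/(16\epsilon)$, summing gives $W\le2696\iota\epsilon+W/2$.

\emph{Local tests.} Fix $i\in[j]$. At a regular state, \eqref{eq:dev} and Lemma~\ref{lem:cert}(b) give
\[
\Vo_h^\circ=\Vu_h^\circ+W_h\le V_h^*+W_h+\frac1K\le\Vo_h^{i-1}+W_h+\frac2K .
\]
Together with \eqref{eq:seen} at level $i-1$, this yields
\[
\max_a\Qo_h^{i-1}(x,a,\nu_h^\circ(x))\le\Vo_h^{i-1}(x)+W_h(x)+86\lambda_iR_h(x),
\]
and symmetrically for $\pi^\circ$. So $\sigma_h^\circ(x)$ belongs to the menu of test $i$ whenever $x$ is regular and $W_h(x)\le320\iota\lambda_iR_h(x)$.

Run $\sigma^\circ$ from $x_1$, and stop at the first step at which one of these two conditions fails. Before that step, $\sigma^\circ$ agrees with a policy from the menu. The reward $f^i$ collected before stopping therefore has mean at most $\epsilon$. Stops at irregular states contribute at most $1/K$ to $m_i$, by \eqref{eq:rare}. After any other stop, say at $(h,x)$, \eqref{eq:ltv} and $f_t^i\le\lambda_iv_t$ bound the expected remaining reward by
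\[
20\lambda_iR_h(x)\le\frac{W_h(x)}{16\iota}.
\]
By \eqref{eq:W}, $W_h(x_h)$ is a nonnegative supermartingale under $\sigma^\circ$. Its mean at the stopping step is therefore at most $W$. Hence $m_i\le2\epsilon+W/(16\iota)$, and summing over $i\le j\le\iota$ gives $W\le16\iota\epsilon+W/2$.

In all three cases $W\lesssim\iota\epsilon$, and \eqref{eq:root} with $i=j$ finishes the proof.
\end{proof}

\subsection{Establishing the Duality Gap Bound}

Let $\mathcal K_j$ be the set of all episodes of level $j$. For $j\ge1$ and $k\in\mathcal K_j$, let $F_k>\epsilon$ be the exploration value at $x_1^k$ that made the test fail.

\begin{lem}[Cost of Failed Tests]\label{lem:count}
We have $H|\mathcal K_0|\le N^{15}K^{1/3}$. For $j\ge1$, we have $\sum_{k\in\mathcal K_j}F_k\le C\beta^2dH^3\iota/\alpha_j$.
\end{lem}

\begin{proof}
In an episode $k\in\mathcal K_j$, let $\E_k$ denote $\E_{1,x_1^k}^{\sigma^k}$, and put
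\[
q_h=\frac{\|\phi\|^2_{(\Gamma_h^j)^{-1}}}{\max\{G_h,\|\phi\|_{(\Gamma_h^j)^{-1}}\}},\qquad\bar q_k=\E_k\sum_hq_h,\qquad\bar f_k=\E_k\sum_hf_h^j .
\]
The quantities $q_h$, $\|\phi\|^2_{(\Lambda_h^0)^{-1}}$ and, for $j\ge1$, $\|\phi\|^2_{(\Lambda_h^j)^{-1}}/v_h$ are at most $1$. By Lemma~\ref{lem:potential}, each has realized sum at most $CdH\iota$ over the corresponding design set and all steps. An episode of level $j$ enters $\mD^j$ with probability at least $1/2$, independently of its trajectory. So Lemma~\ref{lem:conc}(b) and \eqref{eq:f} give
\begin{equation}\label{eq:sums}
\sum_{k\in\mathcal K_j}\bar q_k\le CdH\iota,\qquad\sum_{k\in\mathcal K_0}\bar f_k\le CdH\iota,\qquad\sum_{k\in\mathcal K_j}\bar f_k\le\frac{C\beta^2dH\iota}{\lambda_j}\quad(j\ge1).
\end{equation}
Moreover $\|\phi\|_{(\Gamma_h^j)^{-1}}\le\sqrt{G_hq_h}+q_h$. With $S=S_1(x_1^k)$, \eqref{eq:env} and Cauchy--Schwarz give
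\begin{equation}\label{eq:bonus}
\E_k\sum_h\|\phi\|_{(\Gamma_h^j)^{-1}}\le\sqrt{HS\bar q_k}+\bar q_k .
\end{equation}

Let $j=0$. Unrolling Lemma~\ref{lem:crude}(c) along the proposed policy yields $S\le2\bar f_k+3N^3(\sqrt{HS\bar q_k}+\bar q_k)$. Hence $S\le4\bar f_k+15N^6H\bar q_k$. By \eqref{eq:sums}, these bounds sum to at most $N^7$. Each $S$ exceeds $H/M^2$, so $H|\mathcal K_0|\le N^7M^2\le N^{15}K^{1/3}$.

Let $j\ge1$, so that $S\le H/M^2$. Unrolling \eqref{eq:F} with Lemma~\ref{lem:crude}(b) and \eqref{eq:bonus} yields
\[
F_k\le\bar f_k+2N^3\Big(\frac HM\sqrt{\bar q_k}+\bar q_k\Big)\le\bar f_k+\frac\epsilon2+2\Big(N^3+\frac{N^6H^2}{M^2\epsilon}\Big)\bar q_k .
\]
Since $M\ge N^4$ and $M^3\epsilon=N^{12}$, both terms in the last parenthesis are at most $M/N\le1/\lambda_j$. As $F_k>\epsilon$, we get $F_k\le2\bar f_k+8\bar q_k/\lambda_j$. Now sum, using \eqref{eq:sums} and $\lambda_j=\alpha_j/H^2$.
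\end{proof}

We can now prove Theorem~\ref{thm:main}. If $K<N^5$, then $\Gap(K)\le2HK\le N^{15}$. Otherwise the stated $\epsilon$ lies in $[K^{-1/2},1]$, and there are three kinds of episodes.
\begin{itemize}
\item An episode of level $0$ has gap at most $2H$.
\item An episode that passes all tests has gap $\lesssim\alpha_J+\iota\epsilon\lesssim\iota\epsilon$, by Lemma~\ref{lem:cert}(c) with $s=0$ and Lemma~\ref{lem:key}.
\item An episode $k$ of level $j\ge1$ has gap $\lesssim\kappa\alpha_jF_k/\epsilon$. For global tests, this follows from the failure condition and Lemma~\ref{lem:cert}(b). For local tests, Lemma~\ref{lem:cert}(c) and Lemma~\ref{lem:key} at level $j-1$ bound the gap by a constant times $\alpha_{j-1}+\iota\epsilon+H\iota\alpha_j\lesssim\kappa\alpha_j$, and $F_k>\epsilon$.
\end{itemize}
By Lemma~\ref{lem:count} and $J\le\iota$,
\[
\Gap(K)\lesssim N^{15}K^{1/3}+K\iota\epsilon+\frac{\kappa dLH^3\iota^2}{\epsilon}.
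\]
For the chosen $\epsilon$, each of the last two terms equals $\sqrt{\kappa dLH^3K\iota^3}$. This proves both parts. \qed

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
The stated $\epsilon$ lies in $[K^{-1/2},1]$. Since $K\ge N^{23}$, Lemma~\ref{lem:count} gives $|\mathcal K_0|\le K/4$. It also gives
\[
\sum_{j\ge1}|\mathcal K_j|\le\sum_{j=1}^J\frac{C\beta^2dH^3\iota}{\epsilon\alpha_j}\le\frac{C\beta^2dH^3\iota}{\epsilon^2}=\frac{CK}{c^2}\le\frac K2 .
\]
So some episode passes all tests. Its gap is $\lesssim\iota\epsilon$, by Lemmas~\ref{lem:cert}(c) and~\ref{lem:key}.
\end{proof}

\section{Conclusion}

For initial states fixed in advance and large $K$, the minimax total duality gap of zero-sum linear Markov games is $\sqrt{d\min\{d,\log|\mA|\}H^3K}$, up to logarithmic factors. The linear dependence on $d$ in earlier bounds is thus necessary in this setting only for very large action sets.

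Three questions remain. The first is whether a polynomial-time algorithm can remove the extra $\sqrt H$ in Theorem~\ref{thm:main}(b). That factor arises because the local test allows slack at every step, while the global test budgets it over the episode. The second is how far the lower-order term can be reduced. The third concerns the online setting of \citet{xie}, which we do not treat: an arbitrary opponent can react to the estimation data, and Lemma~\ref{lem:indep} then fails.

\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{lem}[Concentration]\label{lem:conc}
Let $t>0$, and let $\E_{\tau-1}$ denote conditional expectation given the past. Each statement holds with probability at least $1-2e^{-t}$. In (a)--(c), it holds simultaneously for all partial sums.
\begin{enumerate}[label=(\alph*)]
\item For martingale differences with $|X_\tau|\le B$, we have $\sum X_\tau\le B^{-1}\sum\E_{\tau-1}X_\tau^2+Bt$.
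\item For adapted $\xi_\tau\in[0,B]$, each of $\sum\xi_\tau$ and $\sum\E_{\tau-1}\xi_\tau$ is at most twice the other plus $4Bt$.
\item For martingale differences with $|X_\tau|\le B$ and predictable $\phi_\tau\in\mathbb R^d$ with $\|\phi_\tau\|\le1$, we have $\|\sum_{\tau\le k}\phi_\tau X_\tau\|^2_{\Lambda_k^{-1}}\le B^2(d\log(1+k)+2t)$, where $\Lambda_k=I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$.
\item For independent centered variables with $|X_\tau|\le B$ and total variance at most $s^2$, we have $|\sum X_\tau|\le s\sqrt{2t}+Bt$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $e^u\le1+u+u^2$ for $u\le1$, the process $\exp\sum(X_\tau/B-\E_{\tau-1}X_\tau^2/B^2)$ is a supermartingale. Ville's inequality gives (a). For (b), apply (a) with $2B$ in place of $B$ to $\pm(\xi_\tau-\E_{\tau-1}\xi_\tau)$, whose conditional variance is at most $B\,\E_{\tau-1}\xi_\tau$. Part (c) follows from \citet[Theorem 1]{abbasi}. Part (d) is Bernstein's inequality.
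\end{proof}

\begin{lem}[Elliptical Potential]\label{lem:potential}
Suppose that $A_1\succ0$, $A_{\tau+1}\succeq A_\tau+y_\tau y_\tau^\top$ and $\|y_\tau\|_{A_\tau^{-1}}\le1$. Then $\sum_{\tau\le n}\|y_\tau\|^2_{A_\tau^{-1}}\le2\log(\det A_{n+1}/\det A_1)$.
\end{lem}

\begin{proof}
Use $\det A_{\tau+1}\ge(1+\|y_\tau\|^2_{A_\tau^{-1}})\det A_\tau$ and $u\le2\log(1+u)$ for $u\in[0,1]$.
\end{proof}

All our Gram matrices have eigenvalues in $[N^{-2},1+K^2]$, so the right side is at most $Cd\iota$ in each application.

\begin{lem}[Covering]\label{lem:cover}
The functions $G_h$, $\overline\TT_h^jV$, $\underline\TT_h^jV$ and $f_h^j+\overline\PP_h^jF$ formed by the algorithm always lie in $\mQ$. The class $\mQ$ has a $K^{-6}$-net of log-size at most $Cd^3H\iota^2$. Consequently $\log|\Pol|\le CN_0$.
\end{lem}

\begin{proof}
The $2H$ determinants that trigger refreshes lie in $[1,(1+K^2)^d]$, which bounds the number of refreshes. We have $u_h^\tau\ge1/K$ and $v_h^\tau\ge1$, and the regressed functions are bounded by $2NH$. With the eigenvalue bounds above and $K\ge N^5$, all coefficient vectors and matrices have norm at most $K^4$.

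A member of $\mQ$ involves $O(dH\iota)$ vectors and matrices, and hence $O(d^3H\iota)$ real parameters. It is built from the terms $\phi^\top w$ and $\|A\phi\|$ by minima, maxima and a bounded depth of arithmetic operations. The only variable denominator is $\lambda_jv_h\ge K^{-2}$, and $N,M,\beta\le K$. The function is therefore $K^C$-Lipschitz in its parameters, in the supremum norm. A grid on the parameters gives the net. A policy in $\Pol$ is specified by $2H$ net points.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use disjoint copies of the hypercube construction of \citet{zgs}. Set
\[
m=\min\{d-3,\lfloor\log_2|\mA|\rfloor\},\qquad n=\Big\lfloor\frac{d-1}{m+2}\Big\rfloor,\qquad\Delta=\frac1{16}\sqrt{\frac n{HK}} .
\]
Then $m\gtrsim\ell$, $nm\gtrsim d$ and $m\Delta\le1/(4H)$. Map $\mA$ onto $\{\pm1\}^m$ and identify each action with its image. The minimizer's action has no effect.

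The states are $1,\dots,n$, with reward $0$, and an absorbing state $\star$, with reward $1$. The unknown parameters are sign vectors $\zeta_{s,h}\in\{\pm1\}^m$. At step $h$, action $a$ moves state $s$ to $\star$ with probability
\[
\frac1{2H}+\Delta\langle a,\zeta_{s,h}\rangle\in\Big[\frac1{4H},\frac3{4H}\Big],
\]
and otherwise the state stays at $s$. The initial states cycle through $[n]$, so state $s$ starts $K_s\le2K/n$ episodes.

To verify Assumption~\ref{as:linear}, give each $s$ its own block of $m+1$ coordinates, with features $(1,a/\sqrt m)/\sqrt2$. The measures in this block are
\[
\sqrt2\Big[\delta_s+\frac{\delta_\star-\delta_s}{2H}\Big]\qquad\text{and}\qquad\sqrt{2m}\,\Delta\,\zeta_{s,h,i}(\delta_\star-\delta_s),\quad i\in[m],
\]
where $\delta_x$ is the point mass at $x$. Give $\star$ one more coordinate, with feature $1$, measure $\delta_\star$ and reward coefficient $1$. At most $d$ coordinates are used. For $|V|\le1$, we have $\|\int V\,\mathrm d\mu_h\|^2\le2n+8nm^2\Delta^2+1\le d$.

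In this game the duality gap is the maximizer's regret. Under any policy, an episode started at $s$ stays there throughout with probability at least $1/4$. In particular, $V_{h+1}^*(\star)-V_{h+1}^*(s)\ge H/8$ for $h\le H/2$. Each wrong coordinate of the action at such a pair $(s,h)$ therefore lowers the optimal action value by at least $\Delta H/4$. Let $\gamma_{s,h,i}$ be the probability that $a_i\ne\zeta_{s,h,i}$ under $\pi_h^k(s)$, averaged over the episodes $k$ that start at $s$. Then
\[
\Gap(K)\ge\frac{\Delta H}{16}\sum_{s=1}^n\ \sum_{h\le H/2}\ \sum_{i=1}^mK_s\,\gamma_{s,h,i}.
\]

Flipping $\zeta_{s,h,i}$ changes the means of at most $K_s$ Bernoulli observations, each by $2\Delta$. The Kullback--Leibler divergence between the two laws of the history is at most $32H\Delta^2K_s\le1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. So the average of $\E\gamma_{s,h,i}$ over the two signs is at least $1/4$. Averaging over all signs shows that some instance has
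\[
\E\Gap(K)\ge\frac{\Delta H}{64}\,K\Big\lfloor\frac H2\Big\rfloor m\gtrsim m\sqrt{nH^3K}\gtrsim\sqrt{d\ell H^3K}.
\]
This proves the theorem. \qed

\end{document}
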